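# Relating Small-Weight Boltzmann Machines to Threshold Circuits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A short, self-contained proof is given of the theorem of Parberry and Schnitger on the simulation of clocked Boltzmann machines. A bounded-error machine whose integer weights and running time $T$ are polynomial in its size is simulated by a non-uniform unit-weight threshold circuit of depth at most $T+2$ and polynomial size. One wiring rule serves for every activation probability function and for sequential, parallel and synchronous operation.*

**Keywords**—Boltzmann machine, Circuit depth, Derandomization, Non-uniform model, Threshold circuit.

## 1. INTRODUCTION

A basic question about any model of neural activity is whether it can compute something that ordinary hardware cannot compute at comparable cost. The answer also limits learning, since training can only select among the functions that a network is able to compute.

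The Boltzmann machine (Ackley, Hinton, & Sejnowski, 1985) is a network of two-state processors joined by weighted edges. When a processor is updated, it tosses a coin whose bias depends on the total weight arriving from its active neighbors. Parberry and Schnitger (1989) proved that a clocked bounded-error machine, with integer weights and running time polynomial in its size, can be replaced by a deterministic circuit of unit-weight threshold gates. The cost is a constant factor in time and a polynomial in size. Their proof unrolls the machine, adds circuitry to enforce the mode of operation, and replaces each processor by a device which selects from a bank of random inputs. It then fixes those inputs using Chernoff bounds, and finally eliminates the weights.

The closest later work appears to be that of Lynch, Musco, and Parter (2017, Lemmas 10 and 11). They unroll a synchronous network with logistic activation and replace each processor by a weighted gate with a random threshold. (Threshold noise itself is older; see Coolen, 2000.) Following this with the last two steps above gives the shortest earlier route known to the present author. It extends readily to other modes of operation and other monotone activation functions. It does not give the whole theorem, which places no condition on the activation function, because a gate with a random threshold fires with a probability that is monotone in its input sum.

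Both routes first turn processors into weighted gates and then remove the weights. The observation made here is that the second step, stated suitably, makes the first unnecessary. Unit-weight wires can deliver an *arbitrary* integer function of a small sum as easily as they deliver a multiple of a bit. If all coins are tossed at the outset, each edge of the machine contributes just such a function, and the final circuit can be written down directly. No intermediate network is built, and no outside result is used. The ingredients are classical and are credited where they occur; the contribution is the shorter argument.

Four brief sections follow. The first recalls the model, the second fixes the random choices, the third gives the wiring rule, and the fourth assembles the circuit. The conclusion compares the proofs and lists the assumptions.

## 2. THE BOLTZMANN MACHINE

A Boltzmann machine is a family $B=\langle B_1,B_2,\ldots\rangle$ in which $B_n$ handles inputs of $n$ bits. Fix $n\ge 1$ and drop it from the notation. The machine $B_n$ is specified by:

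1. A finite directed graph $(V,E)$ of *processors*, with an integer *weight* $w(u,v)$ on each edge. Self-loops are allowed, and $w(u,v)=0$ when $(u,v)\notin E$.
2. A list of $n$ *input processors*, an initial state in $\{0,1\}$ for every other processor, and an *output processor* $o$.
3. A *running time* $T\ge1$.
4. An *activation probability function* $p_{v,t}:\mathbf Z\to[0,1]$ for each $v\in V$ and $1\le t\le T$.
5. A *schedule*, which is a random sequence $R_1,\ldots,R_T$ of subsets of $V$. It is drawn before the computation, from a distribution that does not depend on the input.

Write $U(v,t)\in\{0,1\}$ for the state of $v$ at time $t$. At time $0$ the input processors hold the input $x\in\{0,1\}^n$. For $t\ge1$ put

$$W(v,t)=\sum_{u\in V}w(u,v)\,U(u,t-1).$$

Given the schedule and the earlier states, each $v\in R_t$ independently takes state $1$ with probability $p_{v,t}(W(v,t))$, and state $0$ otherwise. Each $v\notin R_t$ keeps its state.

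This description includes the three modes of Parberry and Schnitger. In *sequential* operation $R_t$ is a random singleton, in *parallel* operation it contains each processor with a prescribed probability, and in *synchronous parallel* operation it is $V$. Thresholds $h(v)$ and temperatures $\tau(v,t)$ are absorbed into the activation function, the customary choice being the logistic function

$$p_{v,t}(s)=\frac{1}{1+e^{-(s-h(v))/\tau(v,t)}}.$$

Let $[P]$ be $1$ if the statement $P$ holds and $0$ if not. The machine *recognizes* a language $L$ with *advantage* $\varepsilon$, where $0<\varepsilon\le 1/2$, if on every input $x$ the probability that $U(o,T)=[x\in L]$ is at least $1/2+\varepsilon$. It has *bounded error* if $\varepsilon$ can be taken independent of $n$.

Bounds will be expressed in terms of

$$M=|V|+\sum_{u,v\in V}|w(u,v)|.$$

Note that $n\le M$ and $|W(v,t)|\le M$. Parberry and Schnitger say that the machine has *size* $Z$ if $|E|\le Z$. They assume that $|V|\le|E|$, that each weight has absolute value at most $Z^a$ for a constant $a$, and that $T$ is polynomial in $Z$. In that case $M\le Z+Z^{a+1}$.

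## 3. REMOVAL OF RANDOMNESS

All random choices can be made before the input is seen. A *seed* consists of a schedule together with numbers $r_{v,t}$, for $v\in V$ and $1\le t\le T$, drawn uniformly from $[0,1)$ independently of one another and of the schedule. Given a seed, let each $v\in R_t$ be updated by the rule

$$U(v,t)=f_{v,t}(W(v,t)),\qquad\text{where } f_{v,t}(s)=[\,r_{v,t}<p_{v,t}(s)\,]. \tag{1}$$

The numbers used at time $t$ are independent of the schedule and the earlier states, and $f_{v,t}(s)=1$ with probability $p_{v,t}(s)$. On each input, therefore, a random seed reproduces the computation of Section 2. A fixed seed makes every $U(v,t)$ a function of $x$ alone.

A few seeds suffice for all inputs together. The argument is that of Adleman (1978), with a textbook counting estimate (see, e.g., Sipser, 2006).

**Lemma 1:** Suppose that the machine recognizes $L$ with advantage $\varepsilon$, and let $N=\lceil n/(2\varepsilon^2)\rceil$. There is a list of $N$ seeds such that, for every $x\in\{0,1\}^n$, more than half of them give $U(o,T)=[x\in L]$.

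**Proof:** Draw $N$ seeds independently. Fix $x$, and let $q\le 1/2-\varepsilon$ be the probability of error on $x$. Since $q\le 1-q$, any one pattern of right and wrong answers with $k\ge N/2$ errors has probability $q^k(1-q)^{N-k}\le (q(1-q))^{N/2}$. There are at most $2^N$ patterns, so at least half of the seeds err on $x$ with probability at most

$$(4q(1-q))^{N/2}\le(1-4\varepsilon^2)^{N/2}\le e^{-2\varepsilon^2N}\le e^{-n}.$$

The probability that this happens for some $x$ is at most $2^ne^{-n}<1$. □

## 4. REMOVAL OF WEIGHTS

A *threshold circuit* is an acyclic network of gates, fed by the input bits and joined by unit-weight wires. A wire is *live* if it carries a $1$. An *upper-threshold* gate with threshold $k$ outputs $1$ iff at least $k$ of its incoming wires are live, and a *lower-threshold* gate does so iff at most $k$ are live. A gate without incoming wires is a constant. As in Parberry and Schnitger (1989), parallel wires are permitted. The *size* of a circuit is its number of wires. Its *depth*, or running time, is the largest number of gates on a path.

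Let $S$ be a function of the input with values in $\{-M,\ldots,M\}$. A *ladder* for $S$ is a collection of gates which compute

$$[S\ge j]\quad\text{and}\quad[S<j]\qquad\text{for } -M<j\le M.$$

The index $j$ will always have this range. A ladder supplies every integer function of $S$, up to an additive constant, with no further gates.

**Lemma 2:** Given a ladder for $S$ and any $g:\mathbf Z\to\mathbf Z$, a bundle of $\sum_j|g(j)-g(j-1)|$ wires can be drawn from the ladder so that exactly $g(S)+c$ of them are live, where the integer $c$ does not depend on the input.

**Proof:** Let $d_j=g(j)-g(j-1)$. Draw $d_j$ wires from $[S\ge j]$ if $d_j>0$, and $-d_j$ wires from $[S<j]$ if $d_j<0$. As the value of $S$ passes from $j-1$ to $j$, the gate $[S\ge j]$ turns on, the gate $[S<j]$ turns off, and no other gate of the ladder changes. The number of live wires therefore changes by $d_j$, and so does $g(S)$. □

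For example, suppose that a processor is active exactly when $S=1$, and that an edge of weight $-3$ leaves it. The edge contributes $g(S)=-3[S=1]$. The rule draws three wires from $[S<1]$ and three from $[S\ge2]$, and $g(S)+3$ of these are live. One bundle thus accounts for the behavior of the processor, the sign of the weight and its magnitude.

Lemma 2 merges two familiar devices. One is the expansion of a function of a sum into threshold steps. It is used for symmetric functions by Hajnal, Maass, Pudlák, Szegedy, and Turán (1993), and for sigmoid gates by Maass, Schnitger, and Sontag (1991); see Li, Reichman, Williams, and Wu (2026) for recent work on the latter. The other is the exchange of a negative weight for a complemented signal, which Parberry and Schnitger attribute to M. S. Paterson and to Godbeer (1987). Keeping each gate beside its complement for this purpose is standard double-rail logic.

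## 5. BOLTZMANN MACHINES AND THRESHOLD CIRCUITS

For each seed, the circuit has one ladder per initial state and one per update. Time becomes depth in the usual way (Savage, 1972), and a single gate takes the vote.

**Theorem:** Let $B_n$ be a machine as in Section 2, with integer weights and arbitrary schedule and activation functions, which recognizes $L$ with advantage $\varepsilon$ in time $T$. There is a threshold circuit of depth at most $T+2$ and size at most $20\,nTM^3/\varepsilon^2$ which computes $[x\in L]$ for all $x\in\{0,1\}^n$. If every $p_{v,t}$ is monotone, size $5\,nTM/\varepsilon^2$ suffices.

**Proof:** Fix one of the $N$ seeds of Lemma 1. By induction on $t$, each processor $v$ will be given a function $S_{v,t}$ of the input, a ladder for it of depth at most $t+1$, and a map $f_{v,t}:\mathbf Z\to\{0,1\}$, such that

$$U(v,t)=f_{v,t}(S_{v,t}).$$

For $t=0$ take $S_{v,0}=U(v,0)$ and $f_{v,0}(s)=[s\ge1]$. Since $U(v,0)$ is an input bit or a constant, each gate of the ladder needs one wire from that bit, or none.

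Let $t\ge1$. If $v\notin R_t$, keep the function, ladder and map that $v$ had at time $t-1$. If $v\in R_t$, take $f_{v,t}$ from (1) and put

$$S_{v,t}=W(v,t)=\sum_{u\in V}w(u,v)\,f_{u,t-1}(S_{u,t-1}).$$

Apply Lemma 2 to each term, with $g=w(u,v)f_{u,t-1}$. Together the bundles have $S_{v,t}+c$ live wires, for some constant $c$. When fed a copy of these bundles, an upper-threshold gate with threshold $j+c$ computes $[S_{v,t}\ge j]$, and a lower-threshold gate with threshold $j+c-1$ computes $[S_{v,t}<j]$. These gates form the required ladder.

Do this for each of the $N$ seeds, and apply Lemma 2 with $g=f_{o,T}$ to each ladder for $S_{o,T}$. The number of live wires in these $N$ bundles is a constant $c'$ plus the number of seeds giving $U(o,T)=1$. Feed them to an upper-threshold gate with threshold $c'+\lfloor N/2\rfloor+1$. By Lemma 1 this gate computes $[x\in L]$, and its depth is at most $T+2$.

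It remains to count wires. Call $j$ a *jump* of $f$ if $f(j)\ne f(j-1)$, and let $J\ge1$ bound the number of jumps of every map used. Wires leave a ladder only at the jumps of its map, so at most $2J$ of its gates need be kept. Each gate built for an update of $v$ receives at most $J\sum_u|w(u,v)|$ wires. Hence, for one seed, each time $t\ge1$ costs at most $2J^2M$ wires, time $0$ costs at most $2n$, and the vote costs at most $J$. Since $n\le M$ and $N\le n/\varepsilon^2$, the size is at most

$$N(2TJ^2M+2n+J)\le 5\,nTJ^2M/\varepsilon^2.$$

One may always take $J=2M$. If every $p_{v,t}$ is monotone then so is every $f_{v,t}$, and one may take $J=1$. □

For a bounded-error machine satisfying the assumptions at the end of Section 2, $\varepsilon$ is constant and $n$, $T$ and $M$ are polynomial in $Z$. The circuit then has size polynomial in $Z$ and depth at most $T+2\le 3T$. This is the theorem of Parberry and Schnitger. For a machine with several output bits, each correct with probability at least $1/2+\varepsilon$, one circuit is built per bit. The depth bound is unchanged and the size bound is multiplied by at most $|V|$.

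## 6. CONCLUSION

The simulation of small-weight, bounded-error Boltzmann machines has been reduced to one sampling argument and one wiring rule. Compared with the original proof, it dispenses with the augmented model, the circuitry for each mode of operation, the banks of random inputs with their equality, AND and OR processors, the negation stage, and both quoted tail bounds.

Compared with the route through random thresholds, the saving is smaller. Conversion to weighted gates, removal of signs and duplication of edges are replaced by Lemma 2, whose proof is about as long as the removal of signs alone. For monotone activation functions the result is essentially the random-threshold circuit in double-rail form. Since the construction never uses monotonicity, the same argument proves the whole theorem.

The assumptions are listed below with the use made of each. All of them are also made by Parberry and Schnitger.

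1. *Clocked operation.* Time is discrete, and the schedule does not depend on the input or the states. This allows it to be included in the seed.
2. *Termination.* The output is read at a time $T$ depending only on $n$. A machine which finishes earlier is taken to hold its answer.
3. *Small, fixed weights.* The weights are integers of polynomial magnitude and do not change during the computation. Their magnitude governs the length of the ladders and the width of the bundles. Thresholds and temperatures need no bound.
4. *Fast computation.* The polynomial bound on $T$ is used only to conclude that the size is polynomial.
5. *Bounded error.* The advantage enters only through the number of seeds. An advantage inverse polynomial in $Z$ would serve equally well.
6. *Non-uniformity.* Lemma 1 shows that suitable seeds exist, but gives no efficient way to find them.
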